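\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nint}{\mathcal{N}_{\mathrm{int}}}
\newcommand{\Nleaf}{\mathcal{N}_{\mathrm{leaf}}}
\newcommand{\Rdet}{R^{\mathrm{det}}}
\newcommand{\Rrand}{R^{\mathrm{rand}}}

\title{\LARGE\bf The Price of Never Merging: Minimax Regret for Growing Information-Theoretic Tree Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsson, Maity and Tsiotras gave two algorithms for choosing a quadtree abstraction of a $2^\ell\times2^\ell$ occupancy grid under the objective $\beta I(T;Y)-I(T;X)$.
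Their Greedy algorithm looks one level beyond its current tree and never undoes an expansion, whereas their optimal Q-tree search first reads the whole map.
In this paper, we determine how close to Q-tree search an algorithm can come if it has limited lookahead and never merges nodes.
For the uniform prior, $\beta\ge10$ and $\ell\ge2$, Greedy loses $\beta-4$ bits in the worst case, and as $\ell\to\infty$ no deterministic algorithm with the same lookahead does better.
Randomization reduces the loss exponentially.
For the uniform prior, $\ell\ge\beta/2$ and any lookahead from $0$ to $\beta/4$ levels, the minimax expected loss is $\log_2\beta+\Theta(\log\log\beta)$ bits as $\beta\to\infty$.
For the worst prior and fixed lookahead it is $(1+o(1))\log_2(\beta\ell)$, provided that $\ell\ge2\log_2\beta$ and $\beta\ge2\log_2^3(\beta\ell)$.
The upper bounds concern the objective only, and not the running time or the number of leaves.
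\end{abstract}

\section{Introduction}

A compressed map serves an autonomous agent well if it keeps what matters and discards the rest.
The information bottleneck (IB) method \cite{TPB} makes this trade-off quantitative, and Larsson, Maity and Tsiotras \cite{LMT} used it to choose among the quadtree abstractions of an occupancy grid.
In their framework $X$ is a grid cell, $Y$ is its occupancy, and $T$ is the leaf that contains $X$.
The rate $I(T;X)$ stands for the resources of the agent, who maximizes $\beta I(T;Y)-I(T;X)$ through a sequence of node expansions.
Their Greedy algorithm makes an expansion whenever it is immediately profitable.
Their Q-tree search first tabulates a value function over the finest tree.
They prove that Q-tree search is optimal and that its solution contains the Greedy solution.

Subsequent work has treated hard information constraints by integer and linear programming \cite{MILP,LP}, and has related these formulations to Q-tree search through duality \cite{Dual}.
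Jin and Larsson \cite{JL} identify the need to evaluate the entire finest tree as a main limitation of Q-tree search.
They estimate its value function from Monte Carlo rollouts, keep the nodes of positive estimated value, and assess the result experimentally.
The underlying tension is older.
For classification trees \cite{BFOS} and tree-structured quantizers \cite{CLG}, the standard practice is to grow a large tree and prune it, because a useless split can conceal useful ones.

All of these remedies inspect parts of the map that they later discard, and are not charged for doing so.
Q-tree search, in particular, starts from the finest representation, which is the one that a resource-limited agent cannot afford.
Greedy uses only what its own abstraction, refined by one level, reveals.
This leaves open whether the weakness of Greedy lies in its myopic rule or is shared by every algorithm that must keep the expansions it makes.
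Irrevocable search on trees has been studied when the rewards are independent with known distributions \cite{BFLL}.
For the IB objective on an unknown map, we know of no earlier lower bound for such algorithms, and of no guarantee independent of the grid size beyond the trivial loss of $\beta$ bits.

In this paper, we answer this question in terms of regret against Q-tree search.
For the uniform prior and $\beta\ge10$, Greedy is minimax optimal, in the limit of large grids, among deterministic algorithms with one level of lookahead.
Its regret is $\beta-4$.
For the uniform prior and large $\beta$, a randomized algorithm with no lookahead has regret at most
\[
\log_2\beta+O(\log\log\beta)
\]
on grids of every size.
Conversely, on grids of depth $\ell\ge\beta/2$, every randomized algorithm with at most $\beta/4$ levels of lookahead has regret at least
\[
\log_2\beta+\log_2\log_2\beta-O(1).
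\]
For the worst prior the leading term becomes $\log_2(\beta\ell)$, in the range of parameters given in Section~\ref{sec:prior}.

The randomized lower bounds average over random maps, as in Yao's principle \cite{Yao}.
The maps make expansion an at best fair bet, a device familiar from prophet inequalities \cite{HK}, and the optimal value obeys a max-type recursion of the kind surveyed in \cite{AB}.
The upper bound builds on the recursive sampling of Broadie and Glasserman \cite{BG} and of Kearns, Mansour and Ng \cite{KMN}.
The new difficulty is that every sampled path stays in the output.
The quantity to control is therefore the entropy of the union of all the samples, and we need it with leading constant one.

Section~\ref{sec:prelim} reviews the framework of \cite{LMT}, and Section~\ref{sec:problem} defines the class of algorithms.
Section~\ref{sec:results} states the lower bounds and presents the algorithm.
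Section~\ref{sec:example} evaluates the lower bounds on a small grid, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadtrees and the IB Objective}

Logarithms are to base $2$, and $h$ is the binary entropy function.
The \emph{nodes} of a $2^\ell\times2^\ell$ grid, $\ell\ge1$, are its dyadic squares.
The root is $t_0$, and the nodes of depth $\ell$ are called \emph{cells}.
A node is \emph{inside} $u$ if it is $u$ or a descendant of $u$.
A \emph{tree rooted at $u$} is obtained from the single node $u$ by repeatedly expanding a leaf into its four children.
Trees are rooted at $t_0$ unless stated otherwise.
We write $\Nint(\T)$ and $\Nleaf(\T)$ for the interior nodes and the leaves of $\T$.

A \emph{prior} is a distribution $p(x)>0$ on the cells.
A \emph{map} assigns to each cell an occupancy probability $\theta(x)=p(y=1|x)$, where $Y\in\{0,1\}$.
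For a node $t$, let $p(t)$ be its mass and let $\theta(t)=p(y=1|t)$.
If $t$ has the set of children $\mathcal C(t)$, its \emph{cost} and \emph{gain} per unit mass are
\[
c(t)=-\sum_{t'\in\mathcal C(t)}p(t'|t)\log p(t'|t),
\qquad
g(t)=\beta\Big[h(\theta(t))-\sum_{t'\in\mathcal C(t)}p(t'|t)\,h(\theta(t'))\Big].
\]
We have $g\ge0$ and $0<c\le2$, with $c=2$ under the uniform prior.
If $T$ is the leaf of $\T$ that contains $X$, the \emph{score} of $\T$ is
\begin{equation}\label{eq:score}
S(\T)=\beta I(T;Y)-I(T;X)=\sum_{t\in\Nint(\T)}p(t)\,[g(t)-c(t)].
\end{equation}
This is $\beta$ times the Lagrangian $L_Y(\T;\beta)$ of \cite{LMT}, so scores are measured in bits of rate.

Let $\gamma(t)$ be the sum of $c$ over the proper ancestors of $t$.
For a tree $\T$ rooted at $u$, let $H(\T)$ be the entropy of the distribution $p(\cdot|u)$ on its leaves.
When $u=t_0$, this is $I(T;X)$.
Telescoping and the chain rule give
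\begin{align}
\sum_{t\in\Nint(\T)}p(t|u)\,g(t)&=\beta h(\theta(u))-\beta\sum_{w\in\Nleaf(\T)}p(w|u)\,h(\theta(w)),\label{eq:gain}\\
H(\T)=\sum_{t\in\Nint(\T)}p(t|u)\,c(t)&=\sum_{w\in\Nleaf(\T)}p(w|u)\,[\gamma(w)-\gamma(u)].\label{eq:cost}
\end{align}
Since gains are non-negative,
\begin{equation}\label{eq:refine}
S(\T)-S(\T')\le H(\T')-H(\T)\qquad\text{whenever }\T\subseteq\T'.
\end{equation}

\subsection{Greedy and Q-tree Search}

Started at the root, the Greedy algorithm expands leaves with $g(t)>c(t)$ until none remains.
Q-tree search instead expands leaves with $V(t)>0$, where $V=0$ on cells and
\begin{equation}\label{eq:V}
V(t)=\max\Big\{0,\ g(t)-c(t)+\sum_{t'\in\mathcal C(t)}p(t'|t)\,V(t')\Big\}.
\end{equation}
In the notation of \cite{LMT}, $V(t)=\beta\hat Q_Y(t;\beta)/p(t)$.
By \cite[Lemma 4.6 and Theorem 4.8]{LMT}, $p(t)V(t)$ is the largest contribution that the nodes inside $t$ can make to \eqref{eq:score}, and Q-tree search returns a tree of maximum score $V(t_0)$.
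By \eqref{eq:gain}, $0\le V(t)\le\beta h(\theta(t))\le\beta$.

\section{Problem Formulation}\label{sec:problem}

We retain the way in which Greedy accesses the map, and place no restriction on its decision rule.

\begin{definition}\normalfont
An \emph{expansion-only algorithm with lookahead} $d\in\{0,1,2,\ldots\}$ is given $\beta$, $\ell$ and the prior, and starts from the single node $t_0$.
It observes $\theta(t)$ for every node $t$ that belongs to its current tree or lies at most $d$ levels below one of its leaves.
At each step it either expands a leaf, or halts and outputs its current tree.
It may use random bits and unlimited computation.
\end{definition}

Greedy has lookahead $1$.
An algorithm with lookahead $0$ can compute $g(t)$ once it has expanded $t$.

\begin{definition}\normalfont
The \emph{regret} of an algorithm with output $\A$ is
\[
\sup_\theta\ \big[V(t_0)-\E S(\A)\big],
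\]
where the expectation is over the random bits of the algorithm, for a fixed map $\theta$.
We write $\Rdet_d(\beta,p)$ and $\Rrand_d(\beta,p)$ for the infimum of the regret over deterministic and over randomized expansion-only algorithms with lookahead $d$.
\end{definition}

Halting at once has regret at most $\beta$.
Expanding everything has regret at most $2\ell$, by \eqref{eq:refine}.
Our problem is to find how far $\min\{\beta,2\ell\}$ can be improved.
We denote the uniform prior by $p_\ell$.

\section{Lower Bounds and an Algorithmic Solution}\label{sec:results}

We treat deterministic algorithms first, then randomized algorithms, and finally the role of the prior.
The proofs are collected in the appendix.

\subsection{Deterministic Algorithms}

All of our hard maps are assembled from the familiar checkerboard obstacle to myopic splitting.

\begin{definition}\normalfont
Let $s$ be a node of depth at most $\ell-d-1$, inside which the prior is uniform.
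A map has a \emph{hidden pattern} at $s$ if each node $d$ levels below $s$ has two children with $\theta=0$ and two children with $\theta=1$.
\end{definition}

The node $s$ and all nodes at most $d$ levels below it have $\theta=1/2$, so the pattern is invisible until $s$ is expanded.
Resolving it gains $\beta$ and costs $2(d+1)$ per unit mass.
Hence $V(s)=b$ whenever
\[
b\triangleq\beta-2d-2>0.
\]

\begin{theorem}\label{thm:det}\normalfont
If $b>0$ and $\ell>d$, then
\[
\Rdet_d(\beta,p_\ell)\ge\frac{2(\ell-d)\,b}{2(\ell-d)+b}.
\]
If $\beta\ge10$ and $\ell\ge2$, the regret of Greedy under the uniform prior is exactly $\beta-4$.
In particular, $\lim_{\ell\to\infty}\Rdet_1(\beta,p_\ell)=\beta-4$ for $\beta\ge10$.
\end{theorem}

Thus, on large grids, a better deterministic rule does not improve the worst case of Greedy, and $d$ levels of lookahead save at most $2d+2$ bits over the trivial bound $\beta$.

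\subsection{Randomized Algorithms}

Against a randomized algorithm the map must be chosen in advance.
We scatter hidden patterns over many scales at once, at the density for which the expected profit of expanding an unexplored node is exactly zero.
No algorithm can then earn a positive expected score, whereas Q-tree search pays only for the paths that lead to patterns.

\begin{theorem}\label{thm:rand}\normalfont
Let $m=\beta/2-d>1$ and $\ell>d$.
\begin{enumerate}
\item[(i)] For every integer $0\le n\le\ell-d$,
\[
\Rrand_d(\beta,p_\ell)\ge2n-\frac{5\cdot4^n}{3m}.
\]
In particular, $\Rrand_d(\beta,p_\ell)\ge\min\{2(\ell-d),\log m\}-4$.
\item[(ii)] If $\ell\ge\beta/2$ and $m$ exceeds an absolute constant, then
\[
\Rrand_d(\beta,p_\ell)\ge\log m+\log\log m-3.
\]
\end{enumerate}
\end{theorem}

The term $\log\log m$ comes from repetition.
A block of about $m\ln m$ nodes is only rarely free of patterns.
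A deep tree, however, has many such blocks along each path, and the optimal tree profits from stopping at an empty one.

\subsection{The Probe-and-Expand Algorithm}\label{sec:alg}

We now show that the leading term $\log\beta$ can be attained without lookahead.
The starting point is that expanding along $k$ random paths costs only about $\log k$ bits.
We can therefore afford roughly $\beta$ paths per decision.
This is too few to estimate a general quantity of range $\beta$ to constant accuracy, and far too few to sample the recursion \eqref{eq:V} directly.
We split the value into a linear part, which needs only relative accuracy, and a nonlinear part of small range, which can be sampled sparsely.

Set $\lambda=4\log\log\beta$ for the uniform prior, and $\lambda=\log(4\ell)$ for a general prior.
Define
\begin{equation}\label{eq:param}
\begin{gathered}
\Lambda=\lambda+\log\beta,\qquad j=32\log\Lambda+\sqrt{\lambda\log\Lambda},\qquad M=\lceil\beta^2/j\rceil,\\
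D=\lceil\Lambda^2\rceil,\qquad K=Dj+4,\qquad n=\lceil\Lambda^{11}\rceil.
\end{gathered}
\end{equation}
Throughout this subsection and its proofs, $\beta$ exceeds a sufficiently large absolute constant.
All implied constants are absolute.
The algorithm takes decisions only at nodes that are about $j$ bits apart.

\begin{definition}\normalfont
For $0\le i\le M$, let $\G_i$ be the tree whose interior nodes are the non-cell nodes with $\gamma(t)<ij$.
The non-cell leaves of $\G_i$ are the \emph{checkpoints of generation} $i$.
The \emph{successors} of a checkpoint of generation $i<M$ are the leaves of $\G_{i+1}$ inside it.
\end{definition}

Every leaf of $\G_i$ has $\gamma<ij+2$, and every checkpoint of generation $i$ has $\gamma\ge ij$.
For a checkpoint $t$ of generation less than $M$, let $r(t)$ be the score per unit mass of expanding $t$ down to all its successors.
Let $Pf(t)$ be the mean of a function $f$ over these successors under $p(\cdot|t)$.
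Define $W=0$ on cells and on generation $M$, and
\[
W(t)=\max\{0,\ r(t)+PW(t)\}
\]
on the other checkpoints.
This is the optimal value over the subtrees of $\G_M$ whose leaves are all cells or checkpoints, so $0\le W\le V$.

\begin{lemma}\label{lem:check}\normalfont
$W(t_0)\ge V(t_0)-j-3$.
\end{lemma}

To test a checkpoint $t$ of generation $i<M$, call the leaves of $\G_{\min\{i+D,M\}}$ inside $t$ the \emph{ends}.
Let $z$ be a checkpoint inside $t$ that is a proper ancestor of an end.
A \emph{probe} from $z$ is a random downward path, with children drawn according to the prior, which stops on reaching an end $e$.
Its \emph{payoff} is
\[
\xi=W(e)+\sum_{s\text{ on the probe},\ s\ne e}g(s).
\]
Its expected cost $\kappa(z)=\E[\gamma(e)-\gamma(z)]\le K-2$ is determined by the prior.

The algorithm learns $\xi$ by expanding every node of the probe other than $e$.
If $e$ is a checkpoint of generation less than $M$, it also \emph{completes} $e$, that is, it expands all interior nodes of $\G_M$ inside $e$ and computes $W(e)$.
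All of these expansions are permanent.

\medskip
\noindent\textbf{Procedure} $\textsc{Estimate}(z)$.
\begin{enumerate}
\item Launch $\lceil\beta\rceil n$ fresh independent probes from $z$.
Let $\hat\mu(z)$ be the minimum of $K$ and their average payoff.
\item Let $z_1,\ldots,z_n$ be the successors of $z$ on the first $n$ probes.
Set $\hat U(z_k)=0$ if $z_k$ is an end.
Call $\textsc{Estimate}$ once on each distinct $z_k$ that is not an end.
\item Set $\hat U(z)=\max\big\{\kappa(z)-\hat\mu(z),\ \frac1n\sum_{k=1}^n\hat U(z_k)\big\}$.
\end{enumerate}

\noindent\textbf{Algorithm} (Probe-and-Expand).
Test the root, where a \emph{test} of $t$ consists of the following steps.
\begin{enumerate}
\item Make $D$ independent \emph{runs} of $\textsc{Estimate}(t)$.
A run votes yes if $\hat\mu(t)-\kappa(t)+\hat U(t)>1$.
\item If more than half of the runs vote yes, \emph{accept} $t$.
In that case, expand $t$ down to all its successors, and test each successor that is a checkpoint of generation less than $M$.
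Otherwise \emph{reject} $t$.
\end{enumerate}

The output $\A$ contains every expansion that was made.
Let $\B\subseteq\A$ be the tree formed by the acceptances alone.
The next two lemmas show that the tests are reliable and that the exploration is cheap.

\begin{lemma}\label{lem:test}\normalfont
If $W(t)=0$, a test accepts $t$ with probability at most $\exp(-D/8)$.
If $W(t)\ge2$, it rejects $t$ with probability at most $\exp(-D/8)$.
\end{lemma}

\begin{lemma}\label{lem:explore}\normalfont
For every map and every outcome of the random choices,
\[
H(\A)-H(\B)\le\log\beta+\lambda+O(j).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}\normalfont
There are absolute constants $C$ and $\beta_0$ such that, for all $\beta\ge\beta_0$ and $\ell\ge1$, Probe-and-Expand is an expansion-only algorithm with lookahead $0$ whose regret is at most
\begin{enumerate}
\item[(i)] $\log\beta+C\log\log\beta$ for the uniform prior;
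\item[(ii)] $\log(\beta\ell)+C\sqrt{\log(\beta\ell)\log\log(\beta\ell)}$ for every prior.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:rand}(ii) and~\ref{thm:upper}(i) together determine the leading term of the minimax regret and the order of the next term.

\begin{corollary}\label{cor:main}\normalfont
As $\beta\to\infty$, uniformly over $\ell\ge\beta/2$ and $0\le d\le\beta/4$,
\[
\Rrand_d(\beta,p_\ell)=\log\beta+\Theta(\log\log\beta).
\]
\end{corollary}

Smaller grids are covered by Theorem~\ref{thm:rand}(i).
For fixed $d$, it combines with the upper bounds to give $\Rrand_d(\beta,p_\ell)=\min\{2\ell,\log\beta\}+O(\log\log\beta)$ uniformly in $\ell$.

\subsection{Influence of the Prior}\label{sec:prior}

Non-uniform priors are used in \cite{LMT} to obtain region-specific abstractions.
They can make even a single path expensive, since the nodes that branch off the path may all have equal mass.
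The resulting dependence on $\ell$ in Theorem~\ref{thm:upper}(ii) is necessary.

\begin{theorem}\label{thm:prior}\normalfont
Let $b=\beta-2d-2>0$.
If $b\ge\log^3(\beta\ell)$ and $\ell\ge\log\beta+2d+3$, then there is a prior $p$ on the grid of depth $\ell$ with
\[
\Rrand_d(\beta,p)\ge\log(b\ell)-2\log\log(\beta\ell)-7.
\]
\end{theorem}

Consequently, if $d$ is fixed and $\beta\to\infty$ with $\ell\ge2\log\beta$ and $\beta\ge2\log^3(\beta\ell)$, then
\[
\sup_p\Rrand_d(\beta,p)=(1+o(1))\log(\beta\ell).
\]

\section{Numerical Example}\label{sec:example}

The lower bounds are informative at moderate sizes.
Table~\ref{tab:ex} evaluates Theorems~\ref{thm:det} and~\ref{thm:rand}(i) for the grid size and the values of $\beta$ displayed in the uniform-prior example of \cite{LMT}.
The entries concern the worst map of that size, and not the particular map used there.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
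\hline
$\beta$ & 50 & 100 & 400 & 15000\\
\hline
Regret of Greedy & 46 & 96 & 396 & 14996\\
Lower bound, deterministic algorithms & 9.51 & 10.66 & 11.64 & 11.99\\
Lower bound, randomized algorithms & 2.88 & 3.82 & 5.85 & 11.08\\
Value of $n$ in Theorem~\ref{thm:rand}(i) & 2 & 3 & 4 & 6\\
\hline
\end{tabular}
\caption{Regret in bits on a $128\times128$ grid, with uniform prior and lookahead $1$.}
\label{tab:ex}
\end{table}

Expanding the whole grid has regret at most $14$ bits.
At $\beta=15000$, therefore, no expansion-only algorithm with lookahead $1$ improves by three bits on the worst case of not compressing at all.
Theorem~\ref{thm:upper}, on the other hand, is asymptotic, and its constants are too large to be useful at this size.

\section{Conclusions}\label{sec:concl}

We have quantified the cost of building an IB abstraction without merging.
On sufficiently deep grids with the uniform prior and fixed lookahead, the worst-case loss in the Lagrangian $L_Y$ is $1-O(1/\beta)$ for deterministic algorithms and $(1+o(1))(\log\beta)/\beta$ for the best randomized ones.
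Almost all of the worst-case gap between Greedy and Q-tree search can thus be closed by random exploration.

Two questions remain open.
The coefficient of $\log\log\beta$ in Corollary~\ref{cor:main} is at least one, but we have not determined it.
Also, Probe-and-Expand refines some regions of very small mass in great detail, which is cheap in rate but not in memory.
We do not know the best regret when the number of leaves is constrained as well.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:det}}

Run a deterministic algorithm on the constant map $\theta\equiv1/2$, and let $\A$ be its output.
Let $f$ be the total mass of the leaves of $\A$ of depth at least $\ell-d$.
The loss on this map is $H(\A)\ge2(\ell-d)f$.

Form a second map by placing a hidden pattern at each of the other leaves of $\A$.
Every value that the algorithm observed is still $1/2$, so it again outputs $\A$.
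Resolving the patterns would increase the score by $(1-f)b$.
The regret is therefore at least
\[
\max\{2(\ell-d)f,\ (1-f)b\}\ge\frac{2(\ell-d)b}{2(\ell-d)+b}.
\]

Now consider Greedy.
Every node that it expands has $g>c$, so the maximum in \eqref{eq:V} is attained there by the second term.
Hence its loss is $\sum_t p(t)V(t)$, summed over its leaves.
Let $t$ be such a leaf with $V(t)>0$.
Then $t$ is not a cell, and $g(t)\le2$.
By \eqref{eq:gain}, any node $t'$ with $V(t')>0$ satisfies $V(t')\le\beta h(\theta(t'))-2$.
If all four children of $t$ have positive value, this gives $V(t)\le\beta h(\theta(t))-4\le\beta-4$.
Otherwise $V(t)\le\frac34(\beta-2)\le\beta-4$, since $\beta\ge10$.
A hidden pattern at the root, with $d=1$, makes Greedy halt at once and lose exactly $\beta-4$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rand}}

Let $q=1/m$.
Since $b=2(m-1)$,
\begin{equation}\label{eq:fair}
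qb=2(1-q).
\end{equation}
Fix $n\le\ell-d$, and mark each node of depth less than $n$ independently with probability $q$.
Call a node \emph{exposed} if none of its proper ancestors is marked.
Place a hidden pattern at each exposed marked node, and set $\theta=1/2$ on all remaining cells.
Let $v_n$ be the expectation of $V(t_0)$ for this random map.
It does not depend on $\ell$, because $V$ vanishes on constant regions.

\medskip\noindent\emph{No algorithm has positive expected score.}
An exposed unmarked node has gain zero.
The nodes inside an exposed marked node $s$ contribute at most $p(s)b$ to the score, and they contribute nothing unless $s$ is expanded.
Let $J_s$ be the event that $s$ is exposed and is expanded by the algorithm.
Then
\[
S(\A)\le\sum_{s:\ \mathrm{depth}(s)<n}p(s)\,\mathbf 1_{J_s}\big(b\,\mathbf 1\{s\text{ marked}\}-2\cdot\mathbf 1\{s\text{ unmarked}\}\big).
\]
Fix the random bits of the algorithm and all marks other than that of $s$.
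Changing the mark of $s$ affects $\theta(t)$ only for nodes $t$ more than $d$ levels below $s$.
None of these is observed before $s$ is expanded.
Hence $J_s$ is independent of the mark of $s$, and \eqref{eq:fair} gives $\E S(\A)\le0$.
It follows that
\begin{equation}\label{eq:yao}
\Rrand_d(\beta,p_\ell)\ge v_n.
\end{equation}

\medskip\noindent\emph{Part (i).}
We have $v_0=0$.
Let $\bar V$ be the average of the optimal values of four independent maps with $n$ levels of marks.
Conditioning on the mark of the root and using \eqref{eq:fair},
\[
v_{n+1}=qb+(1-q)\,\E\max\{0,\bar V-2\}=(1-q)\,\E\max\{2,\bar V\}.
\]
In particular, $v_n\le2n$.
Moreover, $\max\{2,\bar V\}\ge\bar V+2\cdot\mathbf 1\{\bar V=0\}$.
The event $\bar V\ne0$ requires a mark in one of the four maps, so it has probability at most $\frac43q4^n$.
Therefore
\[
v_{n+1}\ge(1-q)\big(v_n+2-\tfrac83q4^n\big)\ge v_n+2-\tfrac83q4^n-q(2n+2)\ge v_n+2-5q4^n.
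\]
Summing gives $v_n\ge2n-\frac53q4^n$.
The second assertion follows on taking $n=\min\{\ell-d,\lfloor\frac12\log m\rfloor\}$.

\medskip\noindent\emph{Part (ii).}
Let $k$ be the largest integer with $4^k\le m\ln m$, and consider the map with $n+k$ levels of marks.
Let $F$ be the score of the following tree.
It expands all exposed nodes of depth less than $k$, resolves the patterns at those that are marked, and continues optimally inside each exposed node of depth $k$.
By \eqref{eq:fair}, the exposed nodes of each depth less than $k$, together with their patterns, contribute zero in expectation.
Thus $\E F=(1-q)^kv_n$.

Let $Z$ be the event that no node of depth less than $k$ is marked.
Its probability is $\pi=(1-q)^{(4^k-1)/3}$, and $\E[F\mid Z]=v_n-2k$.
Since $V(t_0)\ge\max\{F,0\}\ge F-F\mathbf 1_Z$,
\[
v_{n+k}\ge\rho\,v_n+2k\pi,\qquad\text{where }\rho=(1-q)^k-\pi.
\]
Here $0\le\rho\le1-\pi$ and $1-\rho\le\pi+kq$.
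Iterating $i$ times from $v_0=0$ gives
\[
v_{ik}\ge2k\pi\,\frac{1-\rho^i}{1-\rho}\ge2k\cdot\frac{\pi}{\pi+kq}\cdot\big(1-\exp(-\pi i)\big).
\]
Since $1-q\ge\exp(-1/(m-1))$, we have $\pi\ge m^{-1/2}$ for $m\ge3$.
Take $i=\lfloor m/k\rfloor$, which is allowed because $ik\le m\le\ell-d$.
As $m\to\infty$, both $k^2q/\pi$ and $k\exp(-\pi i)$ tend to zero.
Hence
\[
v_{ik}\ge2k-o(1)\ge\log(m\ln m)-2-o(1).
\]
Since $\log\ln2>-0.6$, the claim follows from \eqref{eq:yao}.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:check}}

Let $\T^*$ be an optimal tree.
Its score is non-negative, so $H(\T^*)\le\beta$.
By \eqref{eq:cost} and Markov's inequality, the checkpoints of generation $M$ that are interior to $\T^*$ have total mass at most $\beta/(Mj)\le1/\beta$.
Since $V\le\beta$, turning them into leaves loses at most $1$.
The resulting tree is contained in $\G_M$.

Let $w$ be a leaf of this tree that is neither a cell nor a checkpoint.
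Then $ij\le\gamma(w)<(i+1)j$ for some $i<M$.
Expand $w$ down to the leaves of $\G_{i+1}$ inside it.
By \eqref{eq:cost} and \eqref{eq:refine}, doing so for all such $w$ loses at most $j+2$.
All leaves are now cells or checkpoints, so the score is at most $W(t_0)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:test}}

Fix the tested checkpoint $t$, and hence the set of ends.
Let $\mu(z)$ be the expected payoff of a probe from $z$.
At an end $e$, put $\mu(e)=W(e)$ and $\kappa(e)=0$.
Define
\[
U=W-\mu+\kappa,\qquad\bar\mu=\min\{\mu,K\}.
\]
Then $U=0$ at the ends.
At a checkpoint $z$ above the ends we have $\mu-\kappa=r+P(\mu-\kappa)$, and so $U(z)=\max\{\kappa(z)-\mu(z),PU(z)\}$.
By induction, $0\le U\le K$.
If $\mu(z)>K$, then both $\kappa(z)-\mu(z)$ and $\kappa(z)-K$ are negative.
Hence, in all cases,
\begin{equation}\label{eq:U}
U(z)=\max\{\kappa(z)-\bar\mu(z),\ PU(z)\}.
\end{equation}

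\medskip\noindent\emph{The linear part.}
Write the payoff of a probe from $z$ as $\xi=\sum_i a_i$, where $a_i\ge0$ is the term contributed by its $i$th node, and $a_i=0$ after the end.
Given the path up to its $i$th node, $a_i$ is determined.
By \eqref{eq:gain} and the bound $W(e)\le\beta h(\theta(e))$, the conditional expectation of $\sum_{i'\ge i}a_{i'}$ is at most $\beta$.
Consequently,
\[
\E\xi^2\le2\,\E\sum_i a_i\sum_{i'\ge i}a_{i'}\le2\beta\mu(z).
\]
The average $\bar\xi$ of $\lceil\beta\rceil n$ payoffs thus has variance at most $2\mu(z)/n$.
The function $x\mapsto\min\{x^2,K\}$ is $2\sqrt K$-Lipschitz.
For $\mu=\mu(z)>0$ we obtain
\begin{equation}\label{eq:mu}
\E|\hat\mu(z)-\bar\mu(z)|\le2\sqrt K\ \E\Big|\sqrt{\bar\xi}-\sqrt\mu\Big|\le2\sqrt K\ \frac{\E|\bar\xi-\mu|}{\sqrt\mu}\le\sqrt{\frac{8K}{n}}\le\frac{K}{2\sqrt n},
\end{equation}
where the last step uses $K\ge32$.
If $\mu(z)=0$, there is no error.

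\medskip\noindent\emph{The nonlinear part.}
The successors $z_1,\ldots,z_n$ are independent with law $p(\cdot|z)$, and $U$ takes values in $[0,K]$.
Hence $\frac1n\sum_kU(z_k)$ has mean absolute deviation at most $K/(2\sqrt n)$ from $PU(z)$.
The recursive calls use fresh randomness.
By \eqref{eq:U}, \eqref{eq:mu} and the triangle inequality,
\[
\E|\hat U(z)-U(z)|\le\frac{K}{\sqrt n}+\max_{z'}\ \E|\hat U(z')-U(z')|,
\]
where $z'$ ranges over the successors of $z$.
There are at most $D$ generations of calls, so $\E|\hat U(t)-U(t)|\le DK/\sqrt n$.

\medskip\noindent\emph{The vote.}
Let $\bar W=\bar\mu(t)-\kappa(t)+U(t)$.
Since $j=o(\Lambda)$, we have $K\le\Lambda^3$.
The statistic $\hat\mu(t)-\kappa(t)+\hat U(t)$ therefore estimates $\bar W$ with mean absolute error at most
\[
(D+1)K/\sqrt n=O(\Lambda^{-1/2}),
\]
which is at most $1/4$ for large $\beta$.
If $W(t)=0$, then $\bar W\le0$.
If $W(t)\ge2$, then either $\bar W=W(t)$ or $\bar W\ge K-\kappa(t)$, and so $\bar W\ge2$.
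In both cases Markov's inequality shows that a vote is wrong with probability at most $1/4$.
By Hoeffding's inequality, at least half of the $D$ votes are wrong with probability at most $\exp(-D/8)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:explore}}

We first note that
\begin{equation}\label{eq:length}
\text{a probe, or a path from a checkpoint to a successor, has at most }2^\lambda/4\text{ edges.}
\end{equation}
For $\lambda=\log(4\ell)$ this is immediate.
For the uniform prior each edge increases $\gamma$ by $2$, so there are at most $K/2\le\Lambda^3/2\le(\log\beta)^4/4$ edges.

Put
\[
\nu=D^2n,\qquad\alpha=\log(\nu+1),\qquad\Gamma=4+2\lambda/j.
\]
By \eqref{eq:param},
\begin{equation}\label{eq:sizes}
\alpha\le16\log\Lambda\le j/2,\qquad\Gamma\alpha=O(j),\qquad\Gamma=O(\sqrt\Lambda).
\end{equation}
Call a set $Z$ of checkpoints a \emph{thin family rooted at $u$} if $u\in Z$, every other member is a successor of a member, and each member has at most $\nu$ successors in $Z$.
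The next lemma says that such a family loses mass quickly.
The reason is that a generation consumes $j$ bits of entropy, while the choice among $\nu$ successors supplies at most $j/2$.

\begin{lemma}\label{lem:thin}\normalfont
Let $Z$ be a thin family rooted at $u$.
Draw $X$ from $p(\cdot|u)$, and let $z(X)$ be the deepest member of $Z$ that contains $X$.
Then $H(z(X))\le\Gamma\alpha$.
Moreover, the members $i$ generations below $u$ have total mass at most $p(u)\,\Gamma\exp(-i/\Gamma)$.
\end{lemma}

\noindent\emph{Proof.}
Let $N=\sum_{z\in Z}p(z|u)$ be the expected number of members that contain $X$.
We can identify $z(X)$ by recording, at each member containing $X$, which of its successors in $Z$ contains $X$, if any.
The chain rule gives $H(z(X))\le N\alpha$.

Let $\T_Z$ be the tree rooted at $u$ that is obtained by expanding along the paths from each member to its successors in $Z$.
Given $z(X)=z$, the leaf of $\T_Z$ that contains $X$ is $z$ itself if $z$ has no successor in $Z$.
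Otherwise it is a child of a node expanded on one of the at most $\nu$ paths from $z$.
By \eqref{eq:length}, there are at most $\nu2^\lambda$ possibilities, so $H(\T_Z)\le(N+1)\alpha+\lambda$.

On the other hand, that leaf lies inside $z(X)$, which is on average $N-1$ generations below $u$.
By \eqref{eq:cost}, $H(\T_Z)\ge(N-1)j-2$.
Since $\alpha\le j/2$, the two bounds give
\[
N\le3+\frac{2\lambda+4}{j}\le\Gamma,
\]
which proves the first claim.

Let $m_i$ be the conditional mass of the members $i$ generations below $u$, and let $\tau_i=\sum_{i'\ge i}m_{i'}$.
The members inside any given member form a thin family.
Applying $N\le\Gamma$ to these families gives $\tau_i\le\Gamma m_i$.
Hence $\tau_{i+1}=\tau_i-m_i\le(1-1/\Gamma)\tau_i$, and $m_i\le\tau_i\le\Gamma\exp(-i/\Gamma)$.
\hfill$\square$

\medskip
Let $\A'$ be the tree formed by the acceptances and the probes, without the completions.
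Then $\B\subseteq\A'\subseteq\A$, and we bound the two increments of entropy separately.

\medskip\noindent\emph{The completions.}
Consider one run of the test at $t$.
Only ends that are checkpoints exactly $D$ generations below $t$ can be completed.
The checkpoints on which $\textsc{Estimate}$ is called in this run form a thin family.
Those $i$ generations below $t$ therefore have total mass at most $p(t)\Gamma\exp(-i/\Gamma)$.

Let $z$ be one of them.
The checkpoints on a single probe from $z$ also form a thin family, so a completed end of that probe has mass at most $p(z)\Gamma\exp(-(D-i)/\Gamma)$.
Summing over $0\le i<D$, the run completes ends of total mass at most
\[
p(t)\,D\lceil\beta\rceil n\,\Gamma^2\exp(-D/\Gamma).
\]
By \eqref{eq:cost}, a completion costs at most $Mj+2$ per unit mass.
Each test has $D$ runs, and the masses of all tested checkpoints sum to at most $M$.
Using $\beta\le2^\Lambda$ and \eqref{eq:sizes},
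\begin{equation}\label{eq:completion}
\begin{aligned}
H(\A)-H(\A')&\le(Mj+2)\,MD^2\lceil\beta\rceil n\,\Gamma^2\exp(-D/\Gamma)\\
&\le2^{O(\Lambda)}\exp\big(-\Omega(\Lambda^{3/2})\big)\le1.
\end{aligned}
\end{equation}

\medskip\noindent\emph{The probes.}
For a leaf $u$ of $\B$, let $\A'_u$ be the part of $\A'$ inside $u$.
Then
\[
H(\A')-H(\B)=\sum_{u\in\Nleaf(\B)}p(u)H(\A'_u).
\]
If $u$ is a cell or has generation $M$, its term is zero.
Otherwise $u$ is a rejected checkpoint.
Let $Z$ be the set of checkpoints inside $u$ on which $\textsc{Estimate}$ was ever called, in any test.

A checkpoint can be called only in its own test and in the tests of its $D-1$ nearest checkpoint ancestors.
It is called at most once per run, and hence at most $D^2$ times in all.
No test takes place strictly below $u$, so each member of $Z\setminus\{u\}$ was called from the checkpoint whose successor it is.
Thus $Z$ is a thin family rooted at $u$.

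Draw $X$ from $p(\cdot|u)$, and suppose that $z(X)=z$.
Let $w$ be the leaf of $\A'_u$ that contains $X$.
Since $z$ is expanded by its own probes, $w$ lies strictly below $z$.
The parent of $w$ lies on some probe, before its end.
That probe starts at a called checkpoint containing $X$, which by the choice of $z$ is $z$ or an ancestor of $z$.
The probe therefore passes through $z$ before its end.

Such a probe starts at $z$ or at one of its $D-1$ nearest checkpoint ancestors, so there are at most $D^3\lceil\beta\rceil n$ of them.
By \eqref{eq:length}, given $z$ there are at most $D^3\lceil\beta\rceil n\,2^\lambda$ possibilities for $w$.
Lemma~\ref{lem:thin} and \eqref{eq:sizes} now give
\[
H(\A'_u)\le\Gamma\alpha+\log\big(D^3\lceil\beta\rceil n\big)+\lambda=\log\beta+\lambda+O(j).
\]
Averaging over $u$ and adding \eqref{eq:completion} completes the proof.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

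The algorithm uses only the prior and the gains of nodes that it has expanded, so it has lookahead $0$.

For a checkpoint $t$ of generation less than $M$, let $\sigma(t)=W(t)-r(t)-PW(t)$.
If $W(t)>0$, then $\sigma(t)=0$.
In any case $0\le\sigma(t)\le j+2$, because $r(t)\ge-(j+2)$ by \eqref{eq:cost}.
Telescoping over the accepted checkpoints gives
\[
W(t_0)-S(\B)=\sum_{t\text{ accepted}}p(t)\sigma(t)+\sum_{t\text{ rejected}}p(t)W(t).
\]
The rejected checkpoints are disjoint, so those with $W(t)<2$ contribute at most $2$.
Every other non-zero term requires one of the two errors in Lemma~\ref{lem:test}.
Each test uses fresh randomness, and the masses of all checkpoints of generation less than $M$ sum to at most $M$.
Hence
\[
W(t_0)-\E S(\B)\le2+M(\beta+j+2)\exp(-D/8)\le3,
\]
where the last step uses $\beta\le2^\Lambda$ and $D\ge\Lambda^2$.
Combining this with Lemma~\ref{lem:check}, Lemma~\ref{lem:explore} and \eqref{eq:refine},
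\[
V(t_0)-\E S(\A)\le\log\beta+\lambda+O(j).
\]
For the uniform prior, both $\lambda$ and $j$ are $O(\log\log\beta)$, which proves (i).
For a general prior, $\log\beta+\lambda=\Lambda=\log(4\beta\ell)$ and $j=O(\sqrt{\Lambda\log\Lambda})$, which proves (ii).
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:prior}}

Let $L=\log(\beta\ell)$.
The hypotheses give $\beta>2$ and $\ell>4$, hence $L>3$ and $\beta>27$.
Let $r=\lceil\ell/2\rceil$ and $w=\log(3r)$, and let $k\ge0$ be the largest integer with $4^k\le b/L^2$.
Then $1<w\le L$ and $k+r+d+1\le\ell$.

\medskip\noindent\emph{The prior.}
Give each node $u$ of depth $k$ mass $4^{-k}$.
Fix a downward path of $r$ edges from $u$, and call its last node a \emph{tip}.
Conditionally on $u$, give the tip mass $1/w$, and divide the remaining mass equally among the $3r$ nodes that branch off the path.
Inside each of these $3r+1$ nodes, let the prior be uniform.
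Expanding the path from $u$ to its tip costs, per unit mass of $u$,
\[
h(1/w)+(1-1/w)\,w\in[w-1,\ w].
\]

\medskip\noindent\emph{The map.}
Put $G=2k+w-1$ and $q=Gw/b$.
We have $G\le\log b-2\log L+\log(3\ell)-1\le L$.
Hence $q\le L^2/b\le4^{-k}$ and $qw\le1$.
Place a hidden pattern at each tip independently with probability $q$, and set $\theta=1/2$ elsewhere.

\medskip\noindent\emph{The algorithm.}
Suppose that it expands $J$ tips.
It must then expand the $J$ corresponding paths, at cost at least $J4^{-k}(w-1)$.
It must also expand nodes of total mass at least $J4^{-k}$ at each of the first $k$ depths.
The total cost outside the tips is thus at least $J4^{-k}G$, and all gains outside the tips are zero.

An expanded tip contributes at most $4^{-k}b/w$ if it has a pattern, and at most zero otherwise.
As in the proof of Theorem~\ref{thm:rand}, the event that a tip is expanded is independent of whether it has a pattern.
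Since $qb/w=G$, it follows that $\E S(\A)\le0$.

\medskip\noindent\emph{The optimum.}
Consider the tree that expands only the paths from the root to the tips with patterns, and then resolves those patterns.
The patterns contribute $qb/w=G$ in expectation.
One such path costs at most $\sum_{i<k}2\cdot4^{-i}+4^{-k}w\le\frac83+4^{-k}w$.
The expected cost of all the paths is therefore at most $\frac83q4^k+qw\le\frac{11}3$.
Finally, $2k\ge\log b-2\log L-2$ and $w\ge\log\ell$, so
\[
\Rrand_d(\beta,p)\ge G-\tfrac{11}{3}\ge\log(b\ell)-2\log L-7.
\]
This completes the proof.
\hfill$\square$

\end{document}
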